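# Maximal Expressivity by Graph Transformation: Treewidth Determines the Cost on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a graph transformation must be to make message passing graph neural networks (MPNNs) maximally expressive on graphs of bounded degree. We consider all *structural* transformations, which may depend on the graph in any isomorphism-invariant way and leave the features to the network. For graphs with $n$ nodes and treewidth $k$, we construct a maximally expressive transformation of size $2^{O(k)}n^2$, whereas higher-order networks have size $n^{O(k)}$. We then prove, without complexity assumptions, that size $2^{\Omega(k)}$ is necessary. The optimal size is therefore $2^{\Theta(n)}$ for graphs of maximum degree three and $2^{\Theta(\sqrt n)}$ for near-planar graphs of bounded degree. In particular, the linear time transformation known for outerplanar graphs has no efficient analogue for near-planar, degenerate, or bounded expansion graphs. Among classes closed under topological minors, polynomial size is possible exactly when a minor is excluded.

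## 1 Introduction

We study the cost of making MPNNs distinguish all non-isomorphic graphs of a given class. MPNNs are at most as expressive as the Weisfeiler-Leman algorithm (WL) (Morris et al., 2019; Xu et al., 2019). A common remedy is to transform the graph before message passing starts. Bause et al. (2025) showed that this can be very cheap: their Cyclic Adjacency Transform (CAT) runs in linear time and yields maximal expressivity on outerplanar graphs, which include most pharmaceutical molecules. They suggested carrying the approach over to near-planar road networks, graphs of low degeneracy, and graphs of bounded expansion. More generally, Morris et al. (2024, Challenge II.4) ask for the complexity of maximal expressivity on practically relevant classes.

Known lower bounds do not answer this question. They apply to particular hierarchies, such as higher-order WL, while a transformation can use any graph algorithm. We allow every transformation that is determined by the graph without its features, and we place no limit on the time needed to compute it. We call such transformations *structural*. We focus on bounded degree, which molecules and road networks share.

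In this setting the cost is governed by treewidth. For the upper bound, we decompose the graph along small edge cuts that have few images under its automorphisms, and let WL evaluate all these images. For the lower bound, we build graphs with many non-commuting symmetries. Every node of a small transformed graph is then unaffected by almost all commutators of these symmetries, which prevents WL from combining the features.

**Main contributions.** We prove the following results, summarized in Table 1.

1. A structural transformation of size $2^{O(k)}n^2$ is maximally expressive on bounded-degree graphs of treewidth $k$ (Theorem 1).
2. *Every* connected bounded-degree graph of treewidth $k$ yields, by replacing its nodes with gadgets of constant size, two inputs that no structural transformation of size at most $2^{k/8}$ distinguishes (Theorem 2).
3. On graphs of maximum degree three, size $2^{\Omega(n)}$ is needed even to distinguish inputs that differ by $\Omega(n)$ edits (Theorem 3).

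Table 1: Size of maximally expressive structural transformations on graphs with at most $n$ nodes. The maximum degree is at most a constant $\Delta\ge3$ in every row.

| Class | Higher-order WL | Optimal size (this paper) |
|---|---|---|
| Treewidth at most $k\le n$ | $n^{O(k)}$ | between $2^{\Omega(k)}$ and $2^{O(k)}n^2$ |
| $O(1)$ crossings per edge | $2^{O(\sqrt n\log n)}$ | $2^{\Theta(\sqrt n)}$ |
| Nodes in $\mathbb Z^3$, edges of length $O(1)$ | $2^{O(n^{2/3}\log n)}$ | $2^{\Theta(n^{2/3})}$ |
| No further restriction | $2^{O(n\log n)}$ | $2^{\Theta(n)}$ |

## 2 Discussion and Related Work

Many expressive architectures can be simulated by an MPNN on a transformed graph (Jogl et al., 2023). CAT, higher-order networks (Morris et al., 2019), cycle liftings (Bodnar et al., 2021), and counts of unlabeled patterns (Bouritsas et al., 2022) are all structural. So is every isomorphism-invariant rewiring or positional encoding computed from the adjacency matrix. The symmetry requirement is the one used for natural graph networks by de Haan et al. (2020).

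Some restriction on the transformation is needed for a lower bound. A preprocessing step with unrestricted access to discrete features can compute a canonical form, in polynomial time for bounded degree (Babai & Luks, 1983), and hand it to the network as a label. Our lower bounds do not apply to such preprocessing. They concern the usual setting, in which the same computational graph serves for all features, including continuous and learned ones.

Higher-order WL identifies graphs of treewidth $k$ in dimension $O(k)$ (Grohe & Mariño, 1999) and graphs with an excluded minor in constant dimension (Grohe, 2017). For planar graphs, dimension two suffices (García et al., 2026), and Dimitrov et al. (2023) give a specialized architecture. The closest predecessor of our upper bound is the isomorphism test of Lokshtanov et al. (2017), which runs in time $2^{O(k^5\log k)}n^5$ without a degree bound. From it we take the idea of cutting along minimum cuts for all bipartitions of a boundary at once. We apply these cuts one at a time and bound the number of their symmetric images using results of Luks (1982) and Babai et al. (1982). This gives an exponent linear in $k$. Luks's algorithm alone does not give a small transformation, as it performs group computations that depend on the features.

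Our hard inputs encode linear equations, following Cai et al. (1992). The local consistency of these equations is known (Ben-Sasson & Wigderson, 2001; Atserias et al., 2009), and O'Donnell et al. (2014) used such systems to obtain hard pairs at large edit distance. Our argument also follows the support method of Blass et al. (1999) and Anderson & Dawar (2017), which Bhattacharyya (2026) applies to neural networks. The circuits in the latter two works are symmetric under all permutations of the nodes. A structural transformation only has to respect the automorphisms of the given graph. For example, it can distinguish the graphs of Cai et al. by writing their isomorphism types into a label. To our knowledge, no superpolynomial lower bound for structural transformations on bounded-degree graphs has been published.

## 3 Preliminaries

Input graphs are finite, simple, and undirected. A graph is *subcubic* if its maximum degree is at most three. For $P\subseteq V(G)$, let $\partial P$ be the set of edges with exactly one end in $P$, and let $e(P)=|\partial P|$. This function is submodular:
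$$e(P\cap Y)+e(P\cup Y)\le e(P)+e(Y).$$
Logarithms have base two. Constants in asymptotic notation may depend on the degree bound $\Delta\ge3$.

A *featured graph* is a pair $(G,x)$, where $x$ assigns an arbitrary feature to each node. Isomorphisms of featured graphs preserve features. Edge features can be represented by subdividing edges. The *edit distance* of two featured graphs with equally many nodes is the minimum, over all bijections, of the number of nodes whose feature changes plus the number of node pairs whose adjacency changes.

**Weisfeiler-Leman.** On a directed graph with node and edge labels, WL starts with the node labels as colors $c_0$. The color $c_{t+1}(v)$ consists of $c_t(v)$ and the multiset of pairs (label of $uv$, $c_t(u)$) over all in-neighbors $u$ of $v$. WL *distinguishes* two graphs if their color multisets differ in some round. MPNNs cannot distinguish more than WL, and on any finite set of inputs some MPNN matches WL (Morris et al., 2019; Xu et al., 2019).

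**Structural transformations.** A *structural transformation* $T$ maps each graph $G$ to a directed graph $T(G)$ with node and edge labels such that $V(G)\subseteq V(T(G))$. We require that every isomorphism $G\to G'$ extends to a label-preserving isomorphism $T(G)\to T(G')$. The *size* of $T(G)$ is its number of nodes and edges.

We obtain $T(G,x)$ by appending $x(v)$ to the label of each $v\in V(G)$. Copying a feature to a new node, as CAT does, is simulated by an edge from the original node. We say that $T$ *distinguishes* $(G,x)$ and $(G',x')$ if WL distinguishes $T(G,x)$ and $T(G',x')$. It is *maximally expressive* on a class $\mathcal C$ if it distinguishes all non-isomorphic featured graphs with $G,G'\in\mathcal C$.

**Treewidth.** We use two standard properties. A *bramble* is a family of nonempty connected node sets, any two of which intersect or are joined by an edge.

**Lemma 1** (Robertson & Seymour 1986; Seymour & Thomas 1993).

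*(a) Let $G$ have treewidth at most $k$ and nonnegative node weights. Then $V(G)$ has a partition $Y,S,Y'$ such that $|S|\le k+1$, no edge joins $Y$ and $Y'$, and each of $Y,Y'$ has at most two thirds of the total weight.*

*(b) A graph of treewidth $k$ has a bramble such that no set of at most $k$ nodes meets all its members.*

**Automorphisms.** In a connected graph of maximum degree at most $\Delta$, a group of automorphisms fixing a node has only composition factors of order at most $\Delta!$ (Luks, 1982). Permutation groups with bounded composition factors have at most exponential order (Babai et al., 1982; see also Maróti, 2002). Together these facts give the following.

**Lemma 2.** *There is a constant $\kappa=\kappa(\Delta)$ with the following property. Let $G$ be connected with maximum degree at most $\Delta$, and let $\Lambda$ be a group of automorphisms of $G$ that fixes a node. If $\Lambda$ maps a set $B\subseteq V(G)$ to itself, then it induces at most $\kappa^{|B|}$ permutations of $B$.*

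## 4 Identifying Bounded-Degree Graphs Using Weisfeiler-Leman

We develop a transformation called the *decomposition orbit graph* (DOG). In Section 4.1 we decompose a rooted graph into nested *pieces* with small boundaries. This step involves no choices, but a piece can have exponentially many children. In Section 4.2 we separate these children by a sequence of small cuts. This does involve choices, and we restore invariance by including all their symmetric images.

### 4.1 Decomposing a Rooted Graph

Let $G$ be connected with maximum degree at most $\Delta$, let $r\in V(G)$, and let $k\ge1$. Put $q=\Delta(k+1)$ and $w=9\Delta q$. If a piece has a small boundary, we peel off its outermost nodes (step 1). Otherwise, we cut it in the cheapest way for every bipartition of its boundary (step 2).

**Definition 1.** *The set $V(G)$ is a piece of $(G,r)$. A piece $C$ with at least two nodes has the following children, which are again pieces.*

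1. *Suppose that $e(C)<9q$. Let $Z=\{r\}$ if $C=V(G)$, and otherwise let $Z$ be the set of nodes of $C$ with a neighbor outside $C$. The children are the singletons of $Z$ and the components of $G[C\setminus Z]$.*
2. *Suppose that $e(C)\ge9q$. For every $L\subseteq\partial C$, let $Y_L$ be the smallest set $Y\subseteq C$ minimizing*
$$g_L(Y)=|\partial Y\,\triangle\,L|=e(Y)+|L|-2|\partial Y\cap L|.$$
*Two nodes of $C$ belong to the same* atom *if no $Y_L$ separates them. The children are the components of the subgraphs induced by the atoms.*

On subsets of $C$, the function $Y\mapsto|\partial Y\cap L|$ is additive and monotone. Thus $g_L$ is submodular, its minimizers are closed under intersection, and $Y_L$ is unique. Consequently, isomorphisms of rooted graphs preserve pieces and the child relation.

In step 2, a *cell* is $C$ itself or a nonempty intersection of sets of the form $Y_L$ and $C\setminus Y_L$.

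**Lemma 3.**

*(a) Every piece and every cell $P$ satisfies $e(P)\le w$.*

*(b) Every piece has $2^{O(k)}$ children.*

*(c) If $G$ has treewidth at most $k$, then every piece with at least two nodes has at least two children.*

*Proof.* (a) We use induction, starting from $e(V(G))=0$. In step 1, every edge leaving a child has an end in $Z$, and there are at most $\Delta|Z|\le w$ such edges.

In step 2, let $Y$ be any minimizer of $g_L$ and let $P\subseteq C$. Since $g_L(P\cup Y)\ge g_L(Y)$ and $|\partial(P\cup Y)\cap L|\ge|\partial Y\cap L|$, we have $e(P\cup Y)\ge e(Y)$. Submodularity gives
$$e(P\cap Y)\le e(P).$$
This applies to $Y=Y_L$. It also applies to $Y=C\setminus Y_L$, because $g_{\partial C\setminus L}(C\setminus X)=g_L(X)$ for all $X\subseteq C$. Starting from $P=C$ and intersecting repeatedly, we see that every cell has at most $e(C)\le w$ leaving edges. Atoms are cells, and passing to a component does not increase $e$.

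(b) In step 1 there are at most $(\Delta+1)|Z|$ children. In step 2, the piece $C$ is connected, so every child other than $C$ contains an end of an edge leaving some $Y_L$. By (a), there are at most $w2^w$ such edges.

(c) This is clear in step 1, since $Z\neq\emptyset$. In step 2, give each node of $C$ a weight equal to its number of edges in $\partial C$. Apply Lemma 1(a) to $G[C]$ and put $L=\partial Y\cap\partial C$. At most $q$ edges are incident with $S$. Hence $g_L(Y)\le q$, whereas
$$g_L(\emptyset)=|L|\ge e(C)/3-q\ge2q,\qquad g_L(C)=e(C)-|L|\ge3q.$$
So $Y_L$ is neither empty nor all of $C$. □

We call $k$ *admissible* for $G$ if the conclusion of (c) holds for every root. For admissible $k$, the pieces of $(G,r)$ form a tree whose leaves are the singletons. In particular, there are fewer than $2n$ pieces.

### 4.2 From Pieces to a Maximally Expressive Transformation

A *split* is a tuple $s=(P_1,\dots,P_h;\bar b)$ with $h\ge2$. Its *parts* $P_i$ are disjoint nonempty node sets. Its *interface* $\bar b$ lists, without repetition, all ends of edges in $\partial P_1\cup\dots\cup\partial P_h$. Its *domain* is $P_1\cup\dots\cup P_h$.

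We divide each piece $C$ with at least two nodes into its children by a *plan*, which is a set of splits. In step 1 of Definition 1, the plan has one split, whose parts are the children. In step 2, we start from $C$ and go through the sets $Y_L$ in some order. Whenever $Y_L$ divides a current cell $P$ into two nonempty sets, we split $P$ into $P\cap Y_L$ and $P\setminus Y_L$. At the end, we split each disconnected atom into its components. Parts and interfaces are ordered arbitrarily.

Fix one representative and one plan for each isomorphism type of triples $(G,r,C)$. Let $\mathcal S(r,C)$ consist of the images of the splits in this plan under *all* isomorphisms from the representative to $(G,r,C)$. The next lemma shows that there are few such images, although $G$ may have exponentially many automorphisms.

**Lemma 4.** *For admissible $k$, we have $|\mathcal S(r,C)|\le2^{O(k)}$.*

*Proof.* We may assume that $(G,r,C)$ is the representative. A plan has fewer splits than $C$ has children. By Lemma 3(b), it suffices to bound the orbit of one split under the group $\Lambda$ of automorphisms that fix $r$ and map $C$ to itself.

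In step 1, the interface is invariant under $\Lambda$ and has at most $(\Delta+1)|Z|\le2w$ nodes. Every child contains an interface node, since $G$ is connected. An element of $\Lambda$ that fixes the interface pointwise therefore fixes the split. By Lemma 2, the orbit has size at most $\kappa^{2w}$.

In step 2, let $K\le\Lambda$ be the subgroup fixing both ends of every edge in $\partial C$. By Lemma 2, its index is at most $\kappa^{2w}$. The group $K$ preserves every function $g_L$, hence every set $Y_L$ and every cell. It thus maps the interface of our split to itself. By Lemma 3(a), this interface has at most $4w$ nodes.

An element of $K$ that fixes the interface pointwise fixes the split. Indeed, each part is either a cell, or a component of an atom that contains an interface node. Applying Lemma 2 to $K$ bounds the orbit by $\kappa^{2w}\kappa^{4w}$. □

The transformed graph has a node for each root and split. Its label describes how the parts are joined (step 2), and it receives messages that describe the parts (steps 3 and 4). One further node per component collects the results (step 5).

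**Definition 2.** *The graph $\mathrm{DOG}(G)$ is built separately for each component of $G$, using the least $k$ admissible for that component. For connected $G$ it is defined as follows.*

1. *Add the nodes of $G$, all with the label* input.
2. *For every root $r$, piece $C$ of $(G,r)$ with $|C|\ge2$, and split $s\in\mathcal S(r,C)$, add a node $(r,s)$. Its label records the number of parts, which positions of the interface lie in which part, and which pairs of positions are adjacent in $G$.*
3. *If the $i$-th part of $s$ is $\{v\}$, add an edge with label $i$ from $v$ to $(r,s)$.*
4. *If the $i$-th part of $s$ is the domain of $s'$, add an edge from $(r,s')$ to $(r,s)$. Its label records $i$ and which positions of the two interfaces hold the same node.*
5. *Add a node with the label* output. *Add an edge to it from every $(r,s)$ with domain $V(G)$, or from the only node of $G$ if $|V(G)|=1$.*

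We can now prove our first main result.

**Theorem 1.** *DOG is a structural transformation that is maximally expressive on graphs of maximum degree at most $\Delta$. If $G$ has $n$ nodes and treewidth at most $k$, where $k\ge1$, then $\mathrm{DOG}(G)$ has size $2^{O(k)}n^2$ and can be computed in time $2^{O(k)}n^{O(1)}$.*

*Proof.* An isomorphism $\varphi$ maps $\mathcal S(r,C)$ onto $\mathcal S(\varphi(r),\varphi(C))$ and preserves all labels, so DOG is structural.

*Size.* By Lemma 3(c), the parameter used for each component is at most $k$. There are fewer than $2n^2$ pairs $(r,C)$, so Lemma 4 bounds the number of nodes. The domain of a split in $\mathcal S(r,C)$ is a union of at least two children of $C$. It therefore determines $C$ as the smallest piece containing it. For each root, there are thus $2^{O(k)}$ splits with a given domain. A split has $O(k)$ parts, so its node has $2^{O(k)}$ incoming edges.

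*Time.* Each $Y_L$ is found by a minimum cut computation, and the least admissible parameter is found by trying $1,2,\dots$. For node-colored graphs of bounded degree, canonical labelings and generators of the automorphism group are computable in polynomial time (Luks, 1982; Babai & Luks, 1983). We use the canonical form as the representative and enumerate the orbit of each split from the generators.

*Expressivity.* Consider splits $s=(P_1,\dots,P_h;\bar b)$ in $\mathrm{DOG}(G,x)$ and $s'=(P'_1,\dots,P'_{h'};\bar b')$ in $\mathrm{DOG}(G',x')$, with domains $P$ and $P'$. Suppose that their nodes have the same color in some round $t\ge|P|$. We claim that there is a feature-preserving isomorphism $G[P]\to G'[P']$ that maps $b_j$ to $b'_j$ whenever $b_j\in P$.

We use induction on $|P|$. The labels agree, so $h=h'$. We first find a suitable isomorphism $\varphi_i\colon G[P_i]\to G'[P'_i]$ for each $i$.

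If $P_i=\{v\}$, the edge from step 3 shows that $P'_i$ is a single node with the same feature. By the labels, it has the same position in the interface.

Otherwise, $P_i$ is the domain of a split $s_i$ with the same root. This split comes either from the same image of the plan or from a child piece. Equality of colors gives a split $s'_i$ with domain $P'_i$, the same color as $s_i$ in round $t-1$, and the same label on its edge to $s'$. Induction yields $\varphi_i$. Every $b_j\in P_i$ is an end of an edge in $\partial P_i$, so it occurs in the interface of $s_i$. As the edge labels agree, $\varphi_i(b_j)=b'_j$.

The union of the maps $\varphi_i$ is a bijection $P\to P'$. In both graphs, every edge between different parts has both ends in the interface. The labels of $s$ and $s'$ show that these edges correspond. This proves the claim.

If DOG does not distinguish $(G,x)$ and $(G',x')$, then their output nodes can be matched by their colors in round $n+1$. By the claim, matched components are isomorphic as featured graphs; for one-node components this is immediate. Hence $(G,x)$ and $(G',x')$ are isomorphic. □

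## 5 Limits of Structural Transformations

We now show that no structural transformation avoids the exponential dependence on treewidth. In Section 5.1 we encode a system of linear equations so that the graph depends only on the left-hand sides, while the features hold the right-hand sides. In Section 5.2 we show that a small transformation cannot tell a locally consistent system from a solvable one.

### 5.1 Encoding Linear Equations

Let $A\in\mathbb F_2^{M\times m}$ have between $1$ and $d$ ones in every row and column. For $b\in\mathbb F_2^M$, consider the system $Ay=b$, and let $I_j$ be the set of variables in equation $j$.

We represent each variable by four *points*, the elements of $\mathbb F_2^2$, written as two-bit strings. The second bit carries the value of the variable. The first bit serves only to make the symmetry group non-abelian. Nodes of complete binary trees are identified with binary strings.

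**Definition 3.** *The graph $G_A$ consists of the following gadgets. Equations and variables are always listed in increasing order.*

1. *For each variable $i$, a* selector*: a complete binary tree of depth two, whose leaves are the points.*
2. *For each variable $i$ and point $p$, a* wire *$(i,p)$: a path with one node for each equation containing $i$. Its first node is joined to leaf $p$ of the selector of $i$.*
3. *For each equation $j$, variable $i\in I_j$, and point $p$, a* fan *$(j,i,p)$: a complete binary tree of depth $2(|I_j|-1)$. Its root is joined to the node for $j$ on wire $(i,p)$. Each leaf lists one point for every variable in $I_j\setminus\{i\}$.*
4. *For each equation $j$ and tuple of points $a=(a_i)_{i\in I_j}$, a* check *$(j,a)$: a path with one node for each $i\in I_j$. The node for $i$ is joined to the leaf of fan $(j,i,a_i)$ that lists the other entries of $a$.*

*The check $(j,a)$ is* marked *for $b$ if all its points have first bit $0$ and their second bits sum to $b_j$. The feature $x_b(v)$ states whether $v$ lies in a selector, a wire, a fan, an unmarked check, or a marked check.*

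The graph $G_A$ is subcubic and has $\Theta(M)$ nodes for fixed $d$.

Let $D$ be the group of the eight permutations of the points of the form
$$(s,t)\mapsto(s+\alpha,\;t+\beta s+\gamma),\qquad\alpha,\beta,\gamma\in\mathbb F_2.$$
The first bit of the image depends only on $s$, so these permutations also act on prefixes. Hence $D^m$ acts faithfully on $G_A$ by automorphisms, with the $i$-th factor acting on all points that belong to variable $i$.

The commutator of $(s,t)\mapsto(s+1,t)$ and $(s,t)\mapsto(s,t+s)$ is the *flip* $(s,t)\mapsto(s,t+1)$. Let $z_i\in D^m$ be the flip of variable $i$, and let $z^y=\prod_iz_i^{y_i}$ for $y\in\mathbb F_2^m$.

**Lemma 5.** *If every assignment violates at least $\tau$ equations of $Ay=b$, then $(G_A,x_0)$ and $(G_A,x_b)$ have edit distance at least $\tau/(2d)$.*

*Proof.* Let $\pi$ be a bijection from $(G_A,x_0)$ to $(G_A,x_b)$ with $\delta$ changes. Call a node *damaged* if its feature or one of its adjacencies changes. At most $2\delta$ nodes are damaged.

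Call a variable $i$ *intact* if its selector and wires have no damaged node. Then $\pi$ maps its selector onto the selector of some variable $i'$, and maps wire $(i,00)$ into a wire $(i',p_{i'})$. The map $i\mapsto i'$ is injective. Choose $p_{i'}$ arbitrarily for all remaining variables, and let $y$ be the vector of second bits of these points.

Call an equation $j$ *intact* if its variables are intact and its fans and checks have no damaged node. At least $M-2d\delta$ equations are intact. For such $j$, the check whose points are all $00$ is marked in $x_0$. Its nodes and their neighbors are undamaged, so $\pi$ maps it onto a check $(j',a)$ that is marked in $x_b$.

Each node of the original check is connected through a fan to a wire $(i,00)$. The images of these connections show that $a_{i'}=p_{i'}$ for all $i'\in I_{j'}$. Thus $y$ satisfies equation $j'$. Moreover, $j'$ determines $a$, so distinct intact equations give distinct $j'$. It follows that $M-2d\delta\le M-\tau$. □

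### 5.2 Small Transformations Only Test Local Consistency

We first show that a subgroup of small index in $D^m$ contains almost all flips. The proof uses a commutator argument familiar from the theory of subdirect products.

**Lemma 6.** *A subgroup $K\le D^m$ of index $N$ contains $z_i$ for all but at most $2\log N$ variables $i$.*

*Proof.* Let $K_i$ consist of the elements of $K$ that are trivial in all coordinates before $i$, and let $F_i\le D$ be the projection of $K_i$ to coordinate $i$. Then $|K_i|=|F_i|\,|K_{i+1}|$, and so $\prod_i|D:F_i|=N$. Hence $F_i=D$ for all but at most $\log N$ indices. The same holds with the order of the coordinates reversed.

Suppose that $i$ is exceptional for neither order. Then $K$ contains an element $g$ that is trivial before $i$ and an element $h$ that is trivial after $i$, with any prescribed values in coordinate $i$. Their commutator is trivial in every other coordinate. For suitable values it equals $z_i$. □

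We call the system $Ay=b$ *$\lambda$-consistent* if there are nonempty sets $\mathcal F_U\subseteq\mathbb F_2^U$, one for each set $U$ of at most $\lambda$ variables, such that:

- if $U\subseteq U'$, then $\mathcal F_U$ is exactly the set of restrictions of members of $\mathcal F_{U'}$;
- every member of $\mathcal F_U$ satisfies all equations $j$ with $I_j\subseteq U$.

**Proposition 1.** *Let $Ay=b$ be $\lambda$-consistent and let $T$ be structural. If $T(G_A)$ has at most $2^{\lambda/4}$ nodes, then $T$ does not distinguish $(G_A,x_0)$ and $(G_A,x_b)$.*

*Proof.* Let $\Gamma$ be the group of label-preserving automorphisms of $T(G_A)$ that restrict to an element of $D^m$ on $V(G_A)$. Since $T$ is structural, the restriction map $\Gamma\to D^m$ is onto. Let $[v]$ be the orbit of a node $v$ under its kernel. Then $D^m$ acts on these classes, and $[v]=\{v\}$ for $v\in V(G_A)$.

Define the *support* of $v$ as
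$$U(v)=\{i: z_i[v]\ne[v]\}.$$
The stabilizer of $[v]$ has index at most $2^{\lambda/4}$, so Lemma 6 gives $|U(v)|\le\lambda/2$. The flips commute with each other. Therefore $z^y[v]$ depends only on the restriction of $y$ to $U(v)$, and all nodes in $z^y[v]$ have support $U(v)$.

Write $v\sim v'$ if $v'\in z^y[v]$ for some $y$ whose restriction to $U(v)$ lies in $\mathcal F_{U(v)}$. We show by induction on the round that $v\sim v'$ implies that $v$ in $T(G_A,x_0)$ and $v'$ in $T(G_A,x_b)$ have the same color.

The nodes $v$ and $v'$ lie in the same orbit of $\Gamma$, so they have the same label in $T(G_A)$. Their features can differ only if $v$ lies in a check $(j,a)$. In that case $U(v)=I_j$, and hence $\sum_{i\in I_j}y_i=b_j$. Applying $z^y$ preserves the first bits of $a$ and adds $b_j$ to the sum of the second bits. So $v$ is marked for $0$ if and only if $v'$ is marked for $b$. This settles round zero.

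For the induction step, fix a set $U$ of at most $\lambda/2$ variables. By consistency, there is a vector $y'$ that agrees with $y$ on $U(v)$ and whose restriction to $U(v)\cup U$ lies in $\mathcal F_{U(v)\cup U}$. Since $v'\in z^{y'}[v]$, some $g\in\Gamma$ restricts to $z^{y'}$ and maps $v$ to $v'$.

This $g$ maps the in-neighbors of $v$ with support $U$ bijectively to the in-neighbors of $v'$ with support $U$. It preserves edge labels, and $u\sim g(u)$ for each such neighbor $u$. Combining these bijections over all $U$ shows that $v$ and $v'$ receive the same multiset of messages.

Finally, for each support $U$, choose $y$ whose restriction lies in $\mathcal F_U$, and choose $g\in\Gamma$ that restricts to $z^y$. Then $g$ permutes the nodes with support $U$ and satisfies $v\sim g(v)$ on them. Thus the color multisets agree in every round. □

We say that $G$ is *$c$-modeled* on $H$ if there is a map $V(G)\to V(H)$ with at most $c$ preimages per node that sends adjacent nodes to equal or adjacent nodes. Our second main result gives a hard instance modeled on any connected graph of bounded degree.

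**Theorem 2.** *For every $\Delta$ there is a constant $c$ with the following property. Let $H$ be connected with maximum degree at most $\Delta$ and treewidth $k\ge1$. Then there are a subcubic graph $G$ that is $c$-modeled on $H$ and feature maps $x,x'$ with five values such that:*

1. *$(G,x)$ and $(G,x')$ are not isomorphic;*
2. *if a structural transformation $T$ distinguishes them, then $T(G)$ has more than $2^{k/8}$ nodes.*

*Proof.* Let $A$ be the incidence matrix of $H$, so that variables are edges and equations are nodes. Let $b$ have odd weight, and put $G=G_A$, $x=x_0$, and $x'=x_b$. Map the fans and checks of each equation to its node. Map the selector and wires of each variable to one end of its edge. This shows that $G$ is $c$-modeled on $H$.

The equations sum to $0=1$, so the first assertion follows from Lemma 5. By Proposition 1, it remains to show that the system is $k/2$-consistent. We include the standard argument (cf. Atserias et al., 2009).

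Take the bramble from Lemma 1(b), and let $U$ be a set of at most $k/2$ edges. Some member of the bramble avoids all ends of edges in $U$. All such members lie in one component of $H-U$, which we call $R(U)$. If $U\subseteq U'$, then $R(U')\subseteq R(U)$.

Let $\mathcal F_U$ consist of the restrictions to $U$ of those assignments that violate exactly one equation, belonging to a node of $R(U)$. This set is nonempty: as $H$ is connected, the image of $A$ contains every vector of even weight.

For $U\subseteq U'$, members of $\mathcal F_{U'}$ restrict to members of $\mathcal F_U$. Conversely, flipping an assignment along a path in the component $R(U)$ of $H-U$ moves its violation into $R(U')$ and leaves its values on $U$ unchanged.

Finally, suppose that all edges at a node $v$ lie in $U$. Then $v$ is isolated in $H-U$ and is an end of an edge in $U$, so $v\notin R(U)$. Hence every member of $\mathcal F_U$ satisfies the equation of $v$. □

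**Observation 1.** *Both assertions of Theorem 2 remain true if every edge of $G$ is subdivided the same number of times and the new nodes receive a sixth feature.*

*Proof.* An isomorphism of the subdivided featured graphs restricts to an isomorphism of the original ones. The action of $D^m$ extends to the subdivision, so the proof of Proposition 1 applies unchanged. □

The two inputs in Theorem 2 can differ in a single equation. Other systems give inputs that are far apart.

**Theorem 3.** *There is an $\varepsilon>0$ such that, for all large $n$, there are a subcubic graph $G$ with at most $n$ nodes and feature maps $x,x'$ with the following properties. The edit distance of $(G,x)$ and $(G,x')$ is at least $\varepsilon n$. No structural transformation with at most $2^{\varepsilon n}$ nodes on $G$ distinguishes them.*

The proof is in Appendix A.

In both theorems, the pair of inputs is fixed before the transformation is chosen. Drawing the transformation at random therefore does not help. Neither does choosing a sequence of transformations adaptively from the WL color multisets of earlier ones, since both inputs then produce the same sequence.

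### 5.3 Consequences for Graph Classes

For a class $\mathcal C$, let $s_{\mathcal C}(n)$ be the least $s$ such that some structural transformation is maximally expressive on $\mathcal C$ and has size at most $s$ on all members with at most $n$ nodes.

**Corollary 1.** *Fix $\Delta\ge3$ and consider graphs of maximum degree at most $\Delta$.*

*(a) For all such graphs, $s_{\mathcal C}(n)=2^{\Theta(n)}$. For those of treewidth at most $k\le n$, we have $2^{\Omega(k)}\le s_{\mathcal C}(n)\le2^{O(k)}n^2$.*

*(b) For those that can be drawn in the plane with at most $\ell$ crossings per edge, where $\ell\ge1$ is fixed, $s_{\mathcal C}(n)=2^{\Theta(\sqrt n)}$.*

*(c) For those whose nodes can be placed at distinct points of $\mathbb Z^3$ with edges of length at most $\ell$, where $\ell$ is a sufficiently large constant, $s_{\mathcal C}(n)=2^{\Theta(n^{2/3})}$.*

*Proof.* The upper bounds follow from Theorem 1. The treewidth is $O(\sqrt n)$ in (b) (Dujmović et al., 2017), and it is $O(n^{2/3})$ in (c) by the separator theorem of Miller et al. (1997).

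For (a), Theorem 3 gives both lower bounds, since a graph with at most $k$ nodes has treewidth at most $k$.

For (b), apply Theorem 2 to the $t\times t$ grid, which has treewidth $t$. Place each node of $G$ close to its image in the grid, in general position, and draw the edges straight. Each edge is crossed $O(1)$ times. After subdividing all edges the same constant number of times, each edge is crossed at most once. The result has $O(t^2)$ nodes, and Observation 1 applies.

For (c), use the $t\times t\times t$ grid, which has treewidth $\Omega(t^2)$ (Dujmović et al., 2017). Scale it by $c$ and place the preimages of each grid node at nearby lattice points. □

The hard graphs in (b) are near-planar, 2-degenerate, and subcubic, so they also form a class of bounded expansion. Thus even the combination of all three restrictions suggested by Bause et al. (2025) does not allow a polynomial-size structural transformation.

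The last two corollaries locate the threshold for polynomial size.

**Corollary 2.** *Let $\mathcal H$ be a subgraph-closed class of bounded degree, and let $\mathcal C$ consist of the graphs that are $c$-modeled on members of $\mathcal H$, for a sufficiently large constant $c$. Then $s_{\mathcal C}(n)$ is polynomially bounded if and only if the $n$-node members of $\mathcal H$ have treewidth $O(\log n)$.*

*Proof.* For necessity, apply Theorem 2 to a component of largest treewidth. For sufficiency, an $n$-node graph in $\mathcal C$ is modeled on a member of $\mathcal H$ with at most $n$ nodes. It therefore has bounded degree and treewidth $O(\log n)$, and Theorem 1 applies. □

**Corollary 3.** *Let $\mathcal C$ be a class closed under topological minors, with no bound on the degree. If $\mathcal C$ excludes some graph as a minor, then $s_{\mathcal C}(n)=n^{O(1)}$. Otherwise, $s_{\mathcal C}(n)=2^{\Omega(n)}$.*

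*Proof.* If a minor is excluded, higher-order WL of some constant dimension identifies all node-colored members of $\mathcal C$ (Grohe, 2017). It is simulated by WL on a graph of tuples of polynomial size, which is structural (see Jogl et al., 2023).

Otherwise, every subcubic graph is a minor of a member of $\mathcal C$. A subcubic minor is also a topological minor. So $\mathcal C$ contains all subcubic graphs, and Theorem 3 applies. □

## 6 Conclusion

We showed that the optimal size of a maximally expressive structural transformation on bounded-degree graphs of treewidth $k$ is $2^{\Theta(k)}$, up to a factor of $n^2$. The lower bound holds regardless of the preprocessing time and of the depth and width of the network. For classes closed under topological minors, an excluded minor is necessary and sufficient for polynomial size. Sparsity alone is not enough, and one crossing per edge already forces size $2^{\Omega(\sqrt n)}$.

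These are worst-case results. The hard graphs are highly symmetric, so the lower bounds do not rule out small transformations for typical molecules or road networks. We have also not optimized the constants in DOG or evaluated it experimentally. Our upper bound uses the degree both to control the boundaries of pieces and to bound the groups acting on them. We leave open whether size $2^{O(k)}n^{O(1)}$ can be achieved without a degree bound.

## A Proof of Theorem 3

We use the standard expansion property of random biregular bipartite graphs (see Sipser & Spielman, 1996). There are constants $d_0\ge2$ and $\alpha>0$ such that, for all large $m$, some bipartite multigraph has the following properties:

- it has $M=8m$ left nodes of degree $d_0$ and $m$ right nodes of degree $8d_0$;
- every set $S$ of at most $\alpha m$ left nodes has at least $\frac34d_0|S|$ neighbors.

*Proof of Theorem 3.* Let $A_{ji}=1$ if left node $j$ is adjacent to right node $i$. A set $S$ as above has at least $d_0|S|/2\ge|S|$ neighbors that receive exactly one edge from $S$. Writing $|u|$ for the Hamming weight of a row vector $u\in\mathbb F_2^M$, we obtain
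$$|uA|\ge|u|\qquad\text{whenever }|u|\le\alpha m.\tag{1}$$

*Choice of $b$.* For uniformly random $b$, a fixed assignment violates fewer than $M/4$ equations with probability at most $e^{-M/8}=e^{-m}$, by Hoeffding's inequality. Since $2^me^{-m}<1$, there is a vector $b$ for which every assignment violates at least $M/4$ equations. By Lemma 5, the edit distance of $(G_A,x_0)$ and $(G_A,x_b)$ is $\Omega(m)$.

*Consistency.* Let $\lambda=\alpha m/2$, with $m$ large enough that $\lambda\ge1$. For a set $U$ of at most $\lambda$ variables, define
$$\mathcal L_U=\{u\in\mathbb F_2^M:|u|\le\lambda\text{ and }uA\text{ vanishes outside }U\},$$
$$\mathcal F_U=\{y\in\mathbb F_2^U:(uA)y=ub\text{ for all }u\in\mathcal L_U\}.$$
If $u,u'\in\mathcal L_U$, then $|u+u'|\le\alpha m$, and (1) gives $|u+u'|\le|(u+u')A|\le|U|\le\lambda$. Hence $\mathcal L_U$ is a subspace. It contains the $j$-th unit vector whenever $I_j\subseteq U$, so members of $\mathcal F_U$ satisfy these equations.

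Let $U\subseteq U'$ with $|U'|\le\lambda$. Members of $\mathcal F_{U'}$ restrict to members of $\mathcal F_U$, because $\mathcal L_U\subseteq\mathcal L_{U'}$. Conversely, suppose that some $y\in\mathcal F_U$ has no extension in $\mathcal F_{U'}$. By linear algebra, some combination of the equations defining $\mathcal F_{U'}$ involves only variables in $U$ and is violated by $y$. As $\mathcal L_{U'}$ is a subspace, this combination is given by some $u\in\mathcal L_{U'}$ for which $uA$ vanishes outside $U$. Then $u\in\mathcal L_U$, contradicting $y\in\mathcal F_U$.

By (1), $\mathcal L_\emptyset=\{0\}$, so $\mathcal F_\emptyset$ is nonempty. By extension, every $\mathcal F_U$ is nonempty. The system is therefore $\lambda$-consistent.

By Proposition 1, no structural transformation with at most $2^{\alpha m/8}$ nodes on $G_A$ distinguishes the two inputs. Since $G_A$ has $O(m)$ nodes, choosing $m$ as a sufficiently small constant multiple of $n$ proves the theorem. □
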